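\documentclass[a4paper,UKenglish,cleveref,autoref]{lipics-v2021}
\usepackage{mathtools}

\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\xQ}{\mathcal{Q}}
\newcommand{\xR}{\mathcal{R}}
\newcommand{\fb}{\m{b}}
\newcommand{\fd}{\m{d}}
\newcommand{\fv}[1]{\m{v}_{#1}}
\newcommand{\enc}[1]{{\ulcorner #1 \urcorner}}
\newcommand{\sk}[1]{\overline{#1}}
\newcommand{\dl}[1]{\langle #1 \rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\lc}{lc}

\title{Linear Termination over $\pmb{\NN}$ is Undecidable for Two String
Rewrite Rules}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Linear Termination over $\pmb{\NN}$ for Two String Rewrite Rules}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Equational logic and rewriting}
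\keywords{string rewriting, termination, polynomial interpretations,
undecidability}
\nolinenumbers
\hideLIPIcs

\begin{document}

\maketitle

\begin{abstract}
The existence of a termination proof by a linear interpretation over $\NN$ is
known to be undecidable for term rewrite systems. The known reductions need
function symbols with several arguments. We prove undecidability for string
rewrite systems with only two rules over twelve letters, even if they are known
to be polynomially terminating. The number of rules is optimal: for one string
rewrite rule the problem is NP-complete. Polynomial termination of string
rewriting over each of $\NN$, $\QQ$ and $\RR$ has the same threshold. It is
decidable for one rule and undecidable for two.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Mitterwallner and Middeldorp~\cite{MM22} proved that polynomial termination over
$\NN$ is an undecidable property of finite term rewrite systems (TRSs). Together
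with Thiemann~\cite{MMT23} they obtained the same for linear termination over
$\NN$, already for polynomially terminating TRSs with one rule, and for
polynomial termination over $\QQ$ and $\RR$. Their subsequent paper~\cite{MMT24}
brings the results on polynomial termination down to one rule as well. All these
reductions perform arithmetic with symbols of arity at least two. They therefore
do not apply to string rewrite systems (SRSs), in which every symbol is unary.
To our knowledge these problems have not been settled for SRSs, even without a
bound on the number of rules.

We settle them and determine the exact number of rules at which undecidability
starts. Our main result is that linear termination over $\NN$ is undecidable for
SRSs with two rules over twelve letters (\Cref{sec:linear}). This remains true
for polynomially terminating SRSs of this size, and polynomial termination over
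$\NN$, $\QQ$ and $\RR$ is also undecidable for two rules over twelve letters
(\Cref{sec:poly}). For a single string rewrite rule all four problems are
decidable, and the two over $\NN$ are NP-complete (\Cref{sec:one}). So the
one-rule theorem of \cite{MMT23,MMT24} does not extend to strings. We show that
it does hold with one binary symbol and no symbol of larger arity, for rules
with just one variable occurrence on each side.

We use the standard notions~\cite{NM14}, specialised to strings. Let
$\DD \in \{\NN,\QQ,\RR\}$. A \emph{polynomial interpretation over $\DD$}
consists of a number $\delta \in \DD_{>0}$ and, for every letter $a$, a
univariate polynomial $[a]$ with coefficients in $\DD$. For $\DD = \NN$ we fix
$\delta = 1$ and allow coefficients in $\ZZ$. Each $[a]$ must map
$\DD_{\geqslant 0}$ to itself, and on this set $x - y \geqslant \delta$ must
imply $[a](x) - [a](y) \geqslant \delta$. We put
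$[a_1 \cdots a_m] = [a_1] \circ \cdots \circ [a_m]$. An SRS is
\emph{polynomially terminating over $\DD$} if some interpretation satisfies
$[\ell](x) - [r](x) \geqslant \delta$ for all its rules $\ell \to r$ and all
$x \in \DD_{\geqslant 0}$. It is \emph{linearly terminating over $\DD$} if this
is possible with $[a](x) = s_a x + c_a$ for all $a$. The conditions on such a
polynomial amount to $s_a \in \DD_{\geqslant 1}$ and
$c_a \in \DD_{\geqslant 0}$. We call $s_a$ the \emph{slope} of $a$.

From \cite{MMT23} we take the idea of representing the unknowns of a diophantine
problem by the slopes, or the degrees, of unary symbols. The role of degrees and
leading coefficients in polynomial orders on strings was studied by Cropper and
Martin~\cite{CM01}. The new step is to express an arbitrary diophantine equation
as the case of equality in a Cauchy--Schwarz inequality whose factors can be
written as strings.

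We start from the nine unknowns theorem of Matiyasevich, proved in full by
Jones~\cite{J82}: it is undecidable whether a polynomial in
$\ZZ[x_1,\dots,x_9]$ has a root in $\NN^9$. A case distinction like the one in
\cite[Lemma~1]{MMT23} turns it into the form that we need.

\begin{lemma}
\label{lem:DP}
No algorithm solves the following problem: \\
\begin{tabular}[t]{@{\quad}lp{.8\textwidth}}
instance: & a non-zero $P \in \ZZ[v_1,\dots,v_9]$ that has either no root in
$\NN_+^9$, or a root in $\NN_+^9$ all of whose coordinates are at least $2$ \\
question: & does $P$ have a root in $\NN_+^9$?
\end{tabular}
\end{lemma}

\begin{proof}
Let $R \in \ZZ[x_1,\dots,x_9]$. We may assume $R(0,\dots,0) \neq 0$. Then
\[
P = \prod_{a \in \{0,1\}^9} R(a_1(v_1-1),\dots,a_9(v_9-1))
\]
is non-zero at $(1,\dots,1)$. A root of $P$ in $\NN_+^9$ gives a root of $R$ in
$\NN^9$. Conversely, a root $x \in \NN^9$ of $R$ gives the root
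$v_i = \max(x_i+1,2)$ of $P$, by the factor with $a_i = \min(x_i,1)$.
\end{proof}

\section{Undecidability of Linear Termination over $\NN$ for Two Rules}
\label{sec:linear}

Given a non-zero $P \in \ZZ[v_1,\dots,v_n]$ with $n \geqslant 2$, we construct
an SRS $\xR$ over the $n+3$ letters $\fv{0},\dots,\fv{n},\fb,\fd$. The two sides
of each rule differ only in the occurrences of $\fb$ and $\fd$. We first
describe how rules of this kind are evaluated.

Suppose some letters of an alphabet are designated as \emph{markers}. The
\emph{skeleton} $\sk{w}$ of a string $w$ is obtained by erasing all markers. If
$\sk{w} = a_1 \cdots a_m$ then $\mu(w)$ denotes the monomial
$s_{a_1} \cdots s_{a_m}$, with the slopes regarded as indeterminates. For a
marker $b$ we put
\[
\partial_b w = \sum_{w = ubu'} \mu(u)
\]
This is a commutative image of the Fox derivative~\cite{F53}.

\begin{lemma}
\label{lem:eval}
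Suppose $[a](x) = s_a x + c_a$ with $s_a, c_a \in \RR$ for all letters $a$, and
$s_b = 1$ for all markers $b$. Then
$[w] = [\sk{w}] + \sum_b c_b \cdot \partial_b w$, where $b$ ranges over the
markers.
\end{lemma}

\begin{proof}
The claim holds for the empty string. Putting a marker $b$ in front of $w$ adds
$c_b$ to $[w] - [\sk{w}]$ and $1$ to $\partial_b w$. Putting a non-marker $a$ in
front multiplies $[w] - [\sk{w}]$ and every $\partial_b w$ by $s_a$.
\end{proof}

The monomials of $\partial_b w$ come from prefixes of one string. So, unlike
terms, strings encode only polynomials of a special shape.

\begin{definition}
A polynomial is a \emph{chain} if its monomials are totally ordered by
divisibility. A marker-free string $w = a_1 \cdots a_m$ \emph{carries} the
chains $C = \sum_{i=0}^m k_i \, \mu(a_1 \cdots a_i)$ with $k_i \in \ZZ$. If all
$k_i$ are non-negative, the \emph{encoding} of $C$ along $w$ with the marker $b$
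is
\[
\enc{C}^b = b^{k_0} a_1 b^{k_1} \cdots a_m b^{k_m}
\]
\end{definition}

The skeleton of $\enc{C}^b$ is $w$ and $\partial_b \enc{C}^b = C$. Every integer
chain is carried by some string: list its monomials in increasing order,
starting from $1$, and spell out the successive quotients. In this section and
the next our systems have the markers $\fb$ and $\fd$, and we write $v_i$ for
the slope of $\fv{i}$.

\begin{example}
The chain $C = 3 + 2v_1 + v_1^2v_2$ is carried by $\fv{1}\fv{2}\fv{1}$, which
gives $\enc{C}^\fb = \fb\fb\fb\,\fv{1}\,\fb\fb\,\fv{2}\fv{1}\,\fb$. No string
carries $v_1 + v_2$.
\end{example}

With one extra unknown $v_0$ we can pass from $P$ to chains.

\begin{lemma}
\label{lem:chains}
From $P$ one can compute $f, g \in \NN[v_0,\dots,v_n]$ such that
\begin{enumerate}
\item $f^2$, $fg$ and $g^2$ are chains, and
\item for all $v_1,\dots,v_n \in \NN_+$ we have $P = 0$ if and only if $f = g$
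for some $v_0 \in \NN_+$, and any such $v_0$ is at least $2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $P = p_1m_1 + \cdots + p_km_k$ with non-zero integers $p_j$ and monomials
$m_j$. Let $X = (m_1 \cdots m_k)^2$ and $T = (1 + |p_1| + \cdots + |p_k|) X$.
Let $e_j = 4^j$ if $p_j > 0$ and $e_j = 4^j + 1$ if $p_j < 0$. We define
\[
f = \sum_{j=1}^k |p_j| \, m_j \, T^{e_j} \qquad\qquad g = v_0 \, (T+1)
\]
The monomials of $f^2$ are $m_im_jX^{e_i+e_j}$ with $i \leqslant j$. Since
$e_{j+1} > 2e_j$, different pairs $(i,j)$ have different sums $e_i + e_j$. Since
$m_im_j$ divides $X$, a monomial with a smaller sum divides one with a larger
sum. So $f^2$ is a chain. The same argument applies to the monomials
$v_0m_jX^{e_j}$ and $v_0m_jX^{e_j+1}$ of $fg$. The monomials of $g^2$ are
$v_0^2$, $v_0^2X$ and $v_0^2X^2$.

Now let $v_1,\dots,v_n \in \NN_+$. Then $T \geqslant 2$ and $|P| < T$. Modulo
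$T+1$ we have $T \equiv -1$, and hence $f \equiv P$ by the choice of the
parities of the $e_j$. So $P = 0$ if and only if $T+1$ divides $f$. In that case
the quotient is at least $2$, because $f \geqslant T^4 > T+1$.
\end{proof}

Let $\one = (1,\dots,1)$. Choose $N$ larger than all exponents in $f^2$, $fg$
and $g^2$, and such that $2^N > f(\one)g(\one)$. We put
\[
M = (v_0 \cdots v_n)^N \qquad F = M + f^2 \qquad G = M + g^2 \qquad H = M + fg
\]
Then $F$, $G$ and $H$ are chains. Their largest monomial is $M$, with
coefficient $1$. They satisfy the following instance of Lagrange's identity:
\begin{equation}
\label{eq:lagrange}
FG - H^2 = M(f-g)^2
\end{equation}
We encode them along carrying strings $w_F$, $w_G$ and $w_H$ with
$\mu(w_F) = \mu(w_G) = \mu(w_H) = M$. In each of the three chains the last
quotient contains every $v_i$. So we can choose $w_H$ to end in $\fv{0}$ and
$w_G$ to end in $\fv{2}$, which will matter in \Cref{sec:poly}.

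\begin{definition}
\label{def:R}
Consider the strings
\begin{align*}
\ell_1 &= w_F \, \enc{H}^\fb & r_1 &= \enc{F}^\fd \, w_H &
\ell_2 &= \enc{H}^\fd \, w_G & r_2 &= w_H \, \enc{G}^\fb
\end{align*}
The \textup{SRS} $\xR$ has the rules
$\fv{1}\,\fb\,\ell_1 \to \fb\,\fv{1}\,r_1$ and $\ell_2 \to r_2$. The
\textup{SRS} $\xQ$ has the rules $\ell_1 \to r_1$ and $\ell_2 \to r_2$.
\end{definition}

A linear interpretation for $\xQ$ would require $H^2 > FG$, which
\eqref{eq:lagrange} excludes. The prefixes in $\xR$ relax this requirement by so
little that it can be met only if $f = g$. No further rule is needed to control
the slopes of the markers.

\begin{lemma}
\label{lem:constraints}
Let $[a](x) = s_a x + c_a$ with $s_a \in \RR_{\geqslant 1}$ and $c_a \in \RR$
for all letters $a$.
\begin{enumerate}
\item If in both rules of $\xR$, or in both rules of $\xQ$, the slope of the
left-hand side is at least that of the right-hand side, then
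$s_\fb = s_\fd = 1$.
\item If $s_\fb = s_\fd = 1$ then
\begin{gather*}
[\ell_1] - [r_1] = MHc_\fb - Fc_\fd \qquad\qquad
[\ell_2] - [r_2] = Hc_\fd - MGc_\fb \\
[\fv{1}\fb\,\ell_1] - [\fb\,\fv{1}r_1] =
(v_1-1)c_\fb + v_1(MHc_\fb - Fc_\fd)
\end{gather*}
\end{enumerate}
\end{lemma}

\begin{proof}
The two sides of each rule have the same skeleton, so the second item follows
from \Cref{lem:eval}. For the first item we count markers and obtain
$s_\fb^{H(\one)} \geqslant s_\fd^{F(\one)}$ and
$s_\fd^{H(\one)} \geqslant s_\fb^{G(\one)}$. Hence
$s_\fb^{H(\one)^2} \geqslant s_\fb^{F(\one)G(\one)}$. By \Cref{lem:chains}(2) we
have $f(\one) \neq g(\one)$, so $F(\one)G(\one) > H(\one)^2$ by
\eqref{eq:lagrange}. This forces $s_\fb = 1$, and then $s_\fd = 1$.
\end{proof}

\begin{theorem}
\label{thm:linear}
The \textup{SRS} $\xR$ is linearly terminating over $\NN$ if and only if $P$ has
a root in $\NN_+^n$ with $v_1 \geqslant 2$.
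\end{theorem}

\begin{proof}
Given such a root, \Cref{lem:chains} provides $v_0 \in \NN_+$ with $f = g$. At
this point $F = G = H$. We take
\[
[\fv{i}](x) = v_i x \qquad [\fb](x) = x + c_\fb \qquad [\fd](x) = x + c_\fd
\]
with $c_\fb = v_1H + 1$ and $c_\fd = Mc_\fb + 1$. By \Cref{lem:constraints}(2)
the two sides of the first rule differ by $(v_1-1)c_\fb - v_1H \geqslant 1$, and
those of the second rule by $H \geqslant 1$.

Conversely, consider a linear interpretation over $\NN$ that orients $\xR$, and
evaluate all polynomials at its slopes $v_0,\dots,v_n \in \NN_+$.
\Cref{lem:constraints} gives
\[
(v_1 - 1 + v_1MH)\,c_\fb > v_1F c_\fd \geqslant 0 \qquad\qquad
Hc_\fd > MG c_\fb \geqslant 0
\]
So $c_\fb$ and $c_\fd$ are positive. We multiply the two strict inequalities,
cancel $c_\fb c_\fd$ and apply \eqref{eq:lagrange}:
\[
(v_1-1)H > v_1M(FG - H^2) = v_1M^2(f-g)^2
\]
In particular $v_1 \geqslant 2$, and thus $M \geqslant 2^N \geqslant H(\one)$.
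All monomials of $H$ divide $M$, so $H \leqslant H(\one)M \leqslant M^2$. It
follows that $(f-g)^2 < 1$. As $f$ and $g$ are integers, they are equal, and
$P = 0$ by \Cref{lem:chains}.
\end{proof}

\begin{corollary}
\label{cor:linear}
Linear termination over $\NN$ is undecidable for \textup{SRS}s with two rules
over twelve letters.
\end{corollary}

\begin{proof}
Apply \Cref{thm:linear} to the instances of \Cref{lem:DP}, for which $n = 9$.
\end{proof}

\section{Polynomial Termination over $\NN$, $\QQ$ and $\RR$ for Two Rules}
\label{sec:poly}

A non-linear interpretation can orient $\xQ$ when its degrees satisfy $f = g$.
The leading terms of the two sides of each rule can then be made to agree, so
that the next coefficients decide. We prepare this argument with four lemmata,
which are used again in \Cref{sec:one}.

We write $\lc p$ for the leading coefficient of $p$. A real polynomial $p$ is
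\emph{admissible} if $\deg p \geqslant 2$ and $\lc p > 0$, or if
$p(x) = sx + c$ with $s \geqslant 1$ and $c \geqslant 0$. Admissible polynomials
are closed under composition. For large $x$ they have value at least $x$ and
derivative at least $1$. An \emph{admissible assignment} maps every letter $a$
to an admissible polynomial $[a]$. Every polynomial interpretation over $\NN$,
$\QQ$ or $\RR$ is such an assignment. We write $p \prec q$ if $p(x) < q(x)$ for
all large $x$, and $p \preceq q$ if $p \prec q$ or $p = q$. The first lemma is
the well-known shift of the domain.

\begin{lemma}
\label{lem:shift}
If an admissible assignment with integer coefficients satisfies
$[r] \prec [\ell]$ for all rules $\ell \to r$ of a finite \textup{SRS}, then the
\textup{SRS} is polynomially terminating over $\NN$, $\QQ$ and $\RR$.
\end{lemma}

\begin{proof}
For $B \in \NN$ let $[a]_B(x) = [a](x+B) - B$. Then $[w]_B(x) = [w](x+B) - B$
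for all strings $w$. If $\lc p > 0$ and $B$ is large, the coefficients
$p^{(k)}(B)/k!$ of $p(x+B)$ are positive for $0 \leqslant k \leqslant \deg p$.
So for large $B$ every $[a]_B$ is a non-constant polynomial in $\NN[x]$, and
every $[\ell]_B - [r]_B$ lies in $\NN[x]$ and has a positive constant term. With
$\delta = 1$ this is an interpretation that orients all rules, over each of the
three domains.
\end{proof}

\begin{lemma}
\label{lem:leading}
For an admissible assignment let
$\dl{w}(x) = \deg [w] \cdot x + \log_2 \lc [w]$. Then
$\dl{ww'} = \dl{w} \circ \dl{w'}$.
\end{lemma}

\begin{proof}
We have $\deg(p \circ q) = \deg p \cdot \deg q$ and
$\lc(p \circ q) = \lc p \cdot (\lc q)^{\deg p}$.
\end{proof}

Hence \Cref{lem:eval,lem:constraints} apply to $\dl{\cdot}$, with degrees as
slopes. The next lemma breaks ties between leading terms.

\begin{lemma}
\label{lem:second}
For $i \in \{1,2\}$ let $q_i(x) = p_i(\lambda_i(x+\rho_i)^{k_i})$, where $p_i$
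is admissible, $\lambda_i > 0$ and $k_i \geqslant 2$. If $q_1$ and $q_2$ have
the same leading term and $\rho_1 < \rho_2$, then $q_1 \prec q_2$.
\end{lemma}

\begin{proof}
Let $Ax^m$ be the common leading term. The non-leading terms of $p_i$ contribute
to $q_i$ only in degrees up to $m - k_i \leqslant m-2$. So the coefficient of
$x^{m-1}$ in $q_i$ is $Am\rho_i$.
\end{proof}

Finally, markers that only add constants cannot make up for an unbounded
deficit.

\begin{lemma}
\label{lem:translate}
Consider an admissible assignment with $[b](x) = x + c_b$ for all markers $b$.
\begin{enumerate}
\item For every string $w$ there is a $K \geqslant 0$ with
$[\sk{w}](x) \preceq [w](x) \preceq [\sk{w}](x+K)$.
\item If $u$ and $u'$ have the same skeleton, and $p$, $q$ are polynomials such
that $p$ and $q - p$ tend to $+\infty$, then $[u] \circ p \prec [u'] \circ q$.
\end{enumerate}
\end{lemma}

\begin{proof}
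The first item holds for the empty string. Suppose it holds for $w$ with the
constant $K$. For a non-marker $a$ it then holds for $aw$, since $[a]$ is
eventually increasing. For a marker $b$ we have $c_b \geqslant 0$. As the
derivative of $[\sk{w}]$ is eventually at least $1$,
\[
[\sk{w}](x) \preceq [bw](x) \preceq [\sk{w}](x+K) + c_b \preceq
[\sk{w}](x+K+c_b)
\]
For the second item take $K$ for $u$. Then
$[u] \circ p \preceq [\sk{u}] \circ (p+K) \prec [\sk{u}] \circ q \preceq
[u'] \circ q$.
\end{proof}

We return to the strings of \Cref{def:R}.

\begin{lemma}
\label{lem:orient}
Let $(v_1,\dots,v_n) \in \NN_+^n$ be a root of $P$ with $v_2 \geqslant 2$. There
is an admissible assignment with integer coefficients such that
$[\fv{1}](x) = x^{v_1}$, $[r_1] \prec [\ell_1]$ and $[r_2] \prec [\ell_2]$.
\end{lemma}

\begin{proof}
\Cref{lem:chains} provides $v_0 \geqslant 2$ with $F = G = H$. We take
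\[
[\fb](x) = 2x+1 \qquad [\fd](x) = 2^Mx \qquad [\fv{2}](x) = (x+2)^{v_2} \qquad
[\fv{i}](x) = x^{v_i} \quad (i \neq 2)
\]
Then $\dl{\fb}(x) = x+1$, $\dl{\fd}(x) = x+M$ and $\dl{\fv{i}}(x) = v_ix$. By
\Cref{lem:constraints}(2), $\dl{\ell_j} = \dl{r_j}$ for $j \in \{1,2\}$. So
$[\ell_j]$ and $[r_j]$ have the same leading term. The strings $r_1$, $\ell_1$,
$r_2$ and $\ell_2$ end in $\fv{0}$, $\fv{0}\fb$, $\fv{2}\fb$ and $\fv{2}$,
respectively. These suffixes evaluate to
\[
x^{v_0} \qquad 2^{v_0}(x+\tfrac12)^{v_0} \qquad 2^{v_2}(x+\tfrac32)^{v_2}
\qquad (x+2)^{v_2}
\]
Since $0 < \frac12$ and $\frac32 < 2$, \Cref{lem:second} gives both
inequalities.
\end{proof}

\begin{theorem}
\label{thm:poly}
Let $\DD \in \{\NN,\QQ,\RR\}$ and let $P$ be an instance of \Cref{lem:DP}. The
\textup{SRS} $\xQ$ is polynomially terminating over $\DD$ if and only if $P$ has
a root in $\NN_+^9$.
\end{theorem}

\begin{proof}
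If $P$ has a root in $\NN_+^9$, it has one with $v_2 \geqslant 2$, and
\Cref{lem:orient,lem:shift} apply.

Conversely, let a polynomial interpretation over $\DD$ orient $\xQ$. Then
$\deg[\ell_j] \geqslant \deg[r_j]$ for $j \in \{1,2\}$.
\Cref{lem:constraints}(1), applied to $\dl{\cdot}$, shows that $[\fb]$ and
$[\fd]$ have degree one. Therefore $\beta = \log_2 \lc[\fb]$ and
$\gamma = \log_2 \lc[\fd]$ are non-negative. Moreover
$\deg[\ell_j] = \deg[r_j]$, and hence $\lc[\ell_j] \geqslant \lc[r_j]$. At the
point $v_i = \deg[\fv{i}] \in \NN_+$, \Cref{lem:constraints}(2) yields
\[
MH\beta \geqslant F\gamma \qquad\qquad H\gamma \geqslant MG\beta
\]
If one of $\beta$ and $\gamma$ is positive then both are, and multiplication
gives $H^2 \geqslant FG$. Then $f = g$ by \eqref{eq:lagrange}, so $P$ has a root
by \Cref{lem:chains}.

It remains to exclude $\beta = \gamma = 0$. In that situation
$[\fb](x) = x + c_\fb$ and $[\fd](x) = x + c_\fd$ with
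$c_\fb, c_\fd \geqslant 0$. There are three cases.
\begin{itemize}
\item Suppose $c_\fb = 0$. Since $\ell_1$ does not contain $\fd$,
\Cref{lem:translate}(1) gives
$[\ell_1] = [\sk{\ell_1}] = [\sk{r_1}] \preceq [r_1]$, a contradiction.
\item Suppose all $[\fv{i}]$ have degree one. At their slopes,
\Cref{lem:constraints}(2) gives $MHc_\fb > Fc_\fd$ and $Hc_\fd > MGc_\fb$. So
$c_\fb, c_\fd > 0$ and $H^2 > FG$, which contradicts \eqref{eq:lagrange}.
\item Suppose $c_\fb > 0$ and some $[\fv{i}]$ has degree at least two. The
string $w_G$ contains $\fv{i}$, so $p = [w_G]$ has degree at least two. Let
$q = [\enc{G}^\fb]$. Since $\enc{G}^\fb$ ends in $\fb$, \Cref{lem:translate}(1)
gives $p(x + c_\fb) \preceq q(x)$. Hence $q - p$ tends to $+\infty$. By
\Cref{lem:translate}(2),
$[\ell_2] = [\enc{H}^\fd] \circ p \prec [w_H] \circ q = [r_2]$, again a
contradiction. \qedhere
\end{itemize}
\end{proof}

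\begin{corollary}
Over each of $\NN$, $\QQ$ and $\RR$, polynomial termination is undecidable for
\textup{SRS}s with two rules over twelve letters. \qed
\end{corollary}

The assignment of \Cref{lem:orient} also strengthens \Cref{cor:linear}.

\begin{corollary}
Linear termination over $\NN$ is undecidable for \textup{SRS}s with two rules
over twelve letters that are polynomially terminating over $\NN$.
\end{corollary}

\begin{proof}
Given an instance $P$ of \Cref{lem:DP}, construct $\xR$ from the polynomial
$(v_1-1)P$. By \Cref{thm:linear}, $\xR$ is linearly terminating over $\NN$ if
and only if $P$ has a root in $\NN_+^9$. On the other hand, $(1,2,\dots,2)$ is
always a root of $(v_1-1)P$. For this root the assignment of \Cref{lem:orient}
has $[\fv{1}](x) = x$. Hence
$[\fb\,\fv{1}r_1] = [\fb] \circ [r_1] \prec [\fb] \circ [\ell_1] =
[\fv{1}\fb\,\ell_1]$ and $[r_2] \prec [\ell_2]$. So $\xR$ is polynomially
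terminating by \Cref{lem:shift}.
\end{proof}

\section{Decidability for One String Rewrite Rule}
\label{sec:one}

We now show that two rules are necessary. Fix a string rewrite rule
$\ell \to r$. As markers we take the letters that occur more often in $r$ than
in $\ell$. The set of remaining letters is denoted by $V$.

\begin{lemma}
\label{lem:different}
If $\sk{\ell} \neq \sk{r}$ then $\ell \to r$ is linearly terminating over $\NN$,
$\QQ$ and $\RR$.
\end{lemma}

\begin{proof}
If some letter occurs more often in $\ell$ than in $r$, interpret it by $x+1$
and all other letters by $x$. Otherwise $\sk{\ell}$ and $\sk{r}$ have the same
length. Number their positions from $0$ and let $a$ be the letter of
$\sk{\ell}$ at the last position where they differ. Interpret $a$ by $2x+1$,
the other letters of $V$ by $2x$, and the markers by $x$. Both sides get the
same slope. The constant term of each side is the sum of $2^i$ over the
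positions $i$ of $a$ in its skeleton. By comparing binary digits we see that it
is larger for $\ell$.
\end{proof}

If the skeletons agree, the answer depends only on the polynomials
$\Delta_b = \partial_b \ell - \partial_b r$. These are chains carried by
$\sk{\ell}$.

\begin{theorem}
\label{thm:one}
Let $\sk{\ell} = \sk{r}$ and $\DD \in \{\NN,\QQ,\RR\}$.
\begin{enumerate}
\item The rule $\ell \to r$ is linearly terminating over $\DD$ if and only if
$\Delta_b(s) > 0$ for some marker $b$ and some $s \in \DD_{\geqslant 1}^V$.
\item It is polynomially terminating over $\DD$ if and only if it is linearly
terminating over $\DD$, or $\Delta_b(s) = 0$ for some marker $b$ and some
$s \in \NN_+^V$.
\end{enumerate}
\end{theorem}

\begin{proof}
Every marker occurs more often in $r$, and every other letter occurs equally
often on both sides. So a linear interpretation that orients the rule gives
slope one to all markers. With such slopes
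$[\ell] - [r] = \sum_b c_b \Delta_b(s)$ by \Cref{lem:eval}. This can be made
positive by a choice of the $c_b \in \DD_{\geqslant 0}$ exactly if some
$\Delta_b(s)$ is positive. Over $\QQ$ and $\RR$ we take the difference as
$\delta$. This proves the first item.

For the if direction of the second item let $\Delta_b(s) = 0$ with
$s \in \NN_+^V$. Put $[b](x) = 2x$, and $[a](x) = (x+\rho)^{s_a}$ for all
$a \in V$ with $s_a \geqslant 2$, where $\rho \in \{-1,1\}$ is chosen below. All
other letters are interpreted by $x$. By \Cref{lem:eval,lem:leading} we have
$\dl{\ell} - \dl{r} = \Delta_b(s) = 0$. Erase the letters interpreted by $x$
from $\ell$ and $r$, and write the results as $\ell' t$ and $r' t$, where $t$ is
their longest common suffix. Then $\dl{\ell'} = \dl{r'}$, the strings $\ell'$
and $r'$ have the same skeleton, and $b$ occurs more often in $r'$. This
skeleton is non-empty, as different powers of $b$ have different leading
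coefficients. Hence $\ell' = uab^i$ and $r' = u'ab^j$ for some $a \in V$ with
$s_a \geqslant 2$, and $i \neq j$ by the choice of $t$. Choose $\rho$ such that
$\rho/2^j < \rho/2^i$. \Cref{lem:second} gives $[r'] \prec [\ell']$. Thus
$[r] \prec [\ell]$, and \Cref{lem:shift} applies.

For the only-if direction suppose that both alternatives fail. Then every
$\Delta_b$ is non-positive on $\DD_{\geqslant 1}^V$ and negative on $\NN_+^V$.
Assume that a polynomial interpretation over $\DD$ orients the rule. Comparing
degrees shows that all markers have degree one. Comparing leading coefficients
then gives, by \Cref{lem:eval,lem:leading},
\[
\sum_b \log_2 \lc[b] \cdot \Delta_b\bigl((\deg[a])_{a \in V}\bigr) \geqslant 0
\]
Since $\lc[b] \geqslant 1$, it follows that $[b](x) = x + c_b$ with
$c_b \geqslant 0$ for all markers. We cut both sides at the occurrences
$a_1,\dots,a_k$ of letters of degree at least two:
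\[
\ell = u_0\,a_1u_1 \cdots a_ku_k \qquad\qquad r = u'_0\,a_1u'_1 \cdots a_ku'_k
\]
Here $k \geqslant 0$, and $u_i$ and $u'_i$ have the same skeleton and contain
only letters of degree one. Let $d_{b,i}$ be the value of
$\partial_b u_i - \partial_b u'_i$ at the slopes of these letters. Then
$[u_i] - [u'_i] = \sum_b c_b d_{b,i}$ by \Cref{lem:eval}.

Evaluate $\Delta_b$ at these slopes, using a common value $y \in \NN_+$ for all
letters of higher degree. The result is $\sum_i \sigma_i d_{b,i} \, y^i$, where
$\sigma_i > 0$ is the value of $\mu(u_0 \cdots u_{i-1})$. It is non-positive for
every $y$. So for each marker $b$ the last non-zero entry of
$d_{b,0},\dots,d_{b,k}$, if there is one, is negative.

If all products $c_bd_{b,i}$ vanish then $[\ell] = [r]$, a contradiction.
Otherwise let $i$ be the largest index for which one of them does not vanish.
Whenever $c_bd_{b,i} \neq 0$, the entry $d_{b,i}$ is the last non-zero one for
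$b$ and thus negative. Therefore $[u'_i] - [u_i]$ is a positive constant, while
$[u_j] = [u'_j]$ for $j > i$. If $i = 0$ this gives $[\ell] \prec [r]$. If
$i > 0$ then $[a_iu'_i \cdots a_ku'_k] - [a_iu_i \cdots a_ku_k]$ tends to
$+\infty$, because $\deg[a_i] \geqslant 2$, and \Cref{lem:translate}(2) gives
$[\ell] \prec [r]$. In both cases the rule is not oriented.
\end{proof}

The conditions over $\NN_+$ concern the sign of a single chain. For this a
bounded search suffices.

\begin{lemma}
\label{lem:bound}
Let $C = \sum_{i=0}^m k_i \, s_{a_1} \cdots s_{a_i}$ with $k_i \in \ZZ$ and
$a_i \in V$, and let $B = 1 + \sum_i |k_i|$. If $s \in \NN_+^V$ and
$s'_a = \min(s_a,B)$ for all $a$, then
$\operatorname{sgn} C(s) = \operatorname{sgn} C(s')$.
\end{lemma}

\begin{proof}
Define polynomials $h_m = k_m$ and $h_{i-1} = k_{i-1} + s_{a_i}h_i$, so that
$C = h_0$. Call $i \geqslant 1$ \emph{critical} if $s_{a_i} > B$ and
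$h_i(s) \neq 0$. If $i$ is not critical then $h_i(s) = h_i(s')$ implies
$h_{i-1}(s) = h_{i-1}(s')$. So $C(s) = C(s')$ if no index is critical. Otherwise
the largest critical $i$ satisfies $h_i(s) = h_i(s') \neq 0$. With
$\mu_j = s_{a_1} \cdots s_{a_j}$ we have
\[
C = \sum_{j<i} k_j\mu_j + \mu_ih_i
\]
At both $s$ and $s'$, the sum has absolute value at most $(B-1)\mu_{i-1}$ and
the last term has absolute value at least $B\mu_{i-1}$. So $C(s)$ and $C(s')$
both have the sign of $h_i(s)$.
\end{proof}

\begin{corollary}
For \textup{SRS}s with one rule, linear termination over $\NN$ and polynomial
termination over $\NN$ are \textup{NP}-complete, the alphabet being part of the
input. Linear and polynomial termination over $\QQ$ and $\RR$ are decidable for
these systems.
\end{corollary}

\begin{proof}
By \Cref{lem:different} we may assume $\sk{\ell} = \sk{r}$. By \Cref{lem:bound},
the conditions of \Cref{thm:one} with $s \in \NN_+^V$ need only be tested for
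$s_a \leqslant |\ell| + |r| + 1$. This can be done in NP. The conditions
$\Delta_b(s) > 0$ over $\QQ_{\geqslant 1}$ and over $\RR_{\geqslant 1}$ are
equivalent by continuity. They are decidable because the first-order theory of
the real field is~\cite{T51}.

For hardness we use the NP-complete problem positive one-in-three
satisfiability~\cite{S78}. Given $m \geqslant 2$ clauses, each consisting of
three distinct variables, it asks whether some assignment makes exactly one
variable true in every clause. Regard the variables as letters and the $j$-th
clause as a string $t_j$. With a fresh letter $\fb$ let
\[
\ell = (t_1\fb^4t_1) \cdots (t_m\fb^4t_m) \qquad\qquad
r = (\fb^4t_1t_1\fb) \cdots (\fb^4t_mt_m\fb)
\]
In both $\ell \to r$ and $\fb\,\ell \to r$ the only marker is $\fb$ and the
skeletons agree. We obtain $\Delta_\fb = -S$ and $\Delta_\fb = 1 - S$,
respectively, where
\[
S = \sum_{j=1}^m \mu(t_1 \cdots t_{j-1})^2 \, (\mu(t_j) - 2)^2
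\]
Reading $2$ as true and $1$ as false, we see that $S$ has a root in positive
integers if and only if the instance is satisfiable. By \Cref{thm:one} this is
equivalent to polynomial termination of $\ell \to r$ over $\NN$, and also to
linear termination of $\fb\,\ell \to r$ over $\NN$.
\end{proof}

Decidability of linear termination over $\NN$ is lost as soon as the rule may
branch. The rule in \cite{MMT23} uses symbols of arity two and four and repeats
a variable. A smaller departure from strings is enough. As usual, a linear
interpretation over $\NN$ gives every argument of a function symbol a
coefficient in $\NN_+$.

\begin{theorem}
Linear termination over $\NN$ is undecidable for one-rule \textup{TRS}s over one
binary symbol, ten unary symbols and one constant, even if each side of the rule
has exactly one variable occurrence.
\end{theorem}

\begin{proof}
Let $P$ be an instance of \Cref{lem:DP} and write
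$1 - 2P^2 = p_1m_1 + \cdots + p_km_k$ with integers $p_j$ and monomials $m_j$.
This polynomial takes a negative value on $\NN_+^9$, so we may assume $p_1 < 0$.
We use a binary symbol $\m{a}$, a constant $\m{z}$ and the unary symbols
$\fv{1},\dots,\fv{9},\fb$. Let $u_j$ be a string over $\fv{1},\dots,\fv{9}$ with
$\mu(u_j) = m_j$. Define the contexts $E_0 = \square$,
$E_{i+1} = \m{a}(\m{z},E_i)$ and
\[
C = \m{a}(E_{k-1},\m{a}(E_{k-2},\cdots\m{a}(E_0,\m{z})\cdots))
\]
The path to each of the $k$ holes of $C$ passes through one first argument and
$k-1$ second arguments. Let $t_1 = x$ and $t_j = \m{z}$ for $j > 1$. The term
$\ell$ is obtained by filling the $j$-th hole with
$u_j(\fb^{\max(p_j,0)}(t_j))$, and $r$ by filling it with
$u_j(\fb^{\max(-p_j,0)}(t_j))$.

Consider a linear interpretation over $\NN$ with
$[\m{a}](x,y) = \alpha_1x + \alpha_2y + \alpha_0$. The coefficient of $x$ in
$[r]$ is $s_\fb^{-p_1}$ times the one in $[\ell]$. So orienting $\ell \to r$
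requires $s_\fb = 1$. In that case
\[
[\ell] - [r] = \alpha_1\alpha_2^{k-1} \, c_\fb \,
\bigl(1 - 2P(v_1,\dots,v_9)^2\bigr)
\]
where $v_i$ is the slope of $\fv{i}$. This can be made positive if and only if
$P$ has a root in $\NN_+^9$.
\end{proof}

\end{document}
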